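# ON THE LIMITS OF LINEARIZATION AND UNDERSMOOTHING IN THE REPEATED MEASUREMENTS MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives lower bounds, valid for all estimators, on the linearization error and the bias of density deconvolution from two measurements with unknown error distribution. We use a uniform version of the ordinary smoothness conditions of Kurisu and Otsu (2022b). Both decay exponents exceed 1, one exceeds 3/2, and the logarithmic derivative of the latent characteristic function has order $|u|^{-\delta}$. For $\delta$ below an explicit threshold larger than 2/3, we prove two bounds with an explicit exponent $\alpha$. First, every linear representation has a worst-case root mean square remainder of order at least $n^{-\alpha}$, whatever its influence function. Second, a variance of $vn^{-2\alpha}$, with $v$ at most polynomial in $n$, forces a worst-case bias of order at least $(n\log v)^{-\alpha}$. Both bounds are attained for the error density, and for the latent density if its exponent exceeds that of the errors by at most one. In these cases $n^{-\alpha}$ is also the order of the whole estimation error. For the remaining $\delta\le1$, we obtain lower bounds when $v$ is at most a small power of $n$.

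## 1. Introduction

This paper asks how accurately a density estimator can be linearized, and how far its bias can be reduced, when a latent variable is measured twice with errors of unknown distribution. Confidence statements in nonparametric problems usually rest on these two operations. With a known error density neither is an obstacle. The deconvolution kernel estimator is exactly a sample average, and a polynomial increase in its variance buys a polynomial decrease in its bias.

For unknown errors, Li and Vuong (1998, hereafter LV) built a nonlinear estimator on the identity of Kotlarski (1967). Its convergence rates, and those of its variants, were improved by Bonhomme and Robin (2010), Comte and Kappus (2015), Kurisu and Otsu (2022a), and Chen and Zhang (2025). Optimality results are available for symmetric errors (Delaigle, Hall and Meister, 2008) and for compactly supported signals (Capitao-Miniconi, Gassiat and Lehéricy, 2024). Kato, Sasaki and Ura (2021) base inference on moment restrictions instead. The closest work is Kurisu and Otsu (2022b, hereafter KO), who state linear representations of the undersmoothed LV estimator. They report that the remainders decay slowly, and for this reason they bootstrap on subsamples. It is natural to hope that a better estimator, influence function or proof would remove the difficulty.

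We show that, uniformly over KO's ordinary smooth class and under the restrictions in the abstract, the difficulty belongs to the model. Theorem 1 bounds the remainder of every linear representation from below. Where the bound is attained, subtracting the best linear term does not reduce the order of the error. Theorem 2 determines the trade-off between bias and variance: multiplying the variance by $v$ acts on the bias like multiplying the sample size by $\log v$. In particular, the smallest bias compatible with polynomial variance is of order $(n\log n)^{-\alpha}$. When the latent density is no smoother than the error density, this is exactly the level that KO's bandwidth condition asks the smoothing bias to fall below.

Neither bound follows from a minimax lower bound, as the case of known errors shows, and we know of no earlier result of either kind for this model. Bias–variance lower bounds in other models are due to Doss and Sethuraman (1989), Liu and Brown (1993), Low (1995), and Derumigny and Schmidt-Hieber (2023). The last paper shows that in sparse models a constant-factor reduction of bias can cost a polynomial factor in variance.

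Our proofs borrow several devices. Moment matching comes from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011); it also underlies the passage from $n$ to $n\log n$ in Jiao et al. (2015) and Wu and Yang (2016). We further use Hoeffding's (1948) decomposition, Neumann's (1997) truncated reciprocal, the median device of Nemirovsky and Yudin (1983), and Taylor series bias correction (see Jiao and Han, 2020).

The ingredient specific to this model is the following. Shift the high frequencies of the latent variable by an amount proportional to $\theta$, and shift those of the errors in the opposite direction. The law of an observation is then a band-limited function of $\theta$, but the density to be estimated is not.

Section 2 contains the lower bounds and an estimator that attains them. Section 3 applies them to undersmoothing (Section 3.1), Gaussian approximations (Section 3.2) and averages over subsamples (Section 3.3). Proofs are in Appendix A.

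**Notation.** Let $\langle u\rangle=(1+u^2)^{1/2}$, and let $\vee$ and $\wedge$ denote maximum and minimum. The constants $c,C>0$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on the class of distributions and on quantities declared fixed. All statements are for $n$ beyond a threshold with the same dependence.

## 2. Main results

### 2.1. Setup

We observe i.i.d. copies $\mathbf Y_1,\dots,\mathbf Y_n$ of $(Y_1,Y_2)$, where
$$Y_1=X+\epsilon_1,\qquad Y_2=X+\epsilon_2 .$$
For $Z\in\{X,\epsilon\}$, write $f_Z$ for the density, $\varphi_Z$ for the characteristic function, and $\beta_Z$ for $\beta_x$ or $\beta_\epsilon$. Throughout, we fix
$$\beta_x,\beta_\epsilon>1,\qquad \beta_x\vee\beta_\epsilon>3/2,\qquad 0<\delta\le1,$$
a constant $M\ge M_0(\beta_x,\beta_\epsilon,\delta)$ with $M_0$ sufficiently large, and a compact set $\mathcal T$ containing $0$. Let $\mathcal P$ be the class of distributions that satisfy the following assumptions.

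**Assumption M.** *The variables $X,\epsilon_1,\epsilon_2$ are independent, $\epsilon_1$ and $\epsilon_2$ are distributed as $\epsilon$, $E[\epsilon]=0$, and $E[X^4]+E[\epsilon^4]\le M$.*

**Assumption OS.**

*(a) $M^{-1}\langle u\rangle^{-\beta_Z}\le|\varphi_Z(u)|\le M\langle u\rangle^{-\beta_Z}$ for all $u$ and both $Z$.*

*(b) $M^{-1}|u|^{-\delta}\le|\varphi_X'(u)/\varphi_X(u)|\le M|u|^{-\delta}$ for $|u|\ge M$.*

*(c) $|\varphi_Z'(u)/\varphi_Z(u)|\le M$ for all $u$ and both $Z$.*

These are KO's assumptions with uniform constants, together with (c) for $Z=\epsilon$. That addition only strengthens the lower bounds. Values $\delta>1$ are incompatible with (a). Condition (b) makes $f_X$ smoother away from the origin, and our lower bounds are proved at $t=0$.

Fix the target $Z\in\{X,\epsilon\}$ and define
$$\gamma=\beta_\epsilon+(\beta_x\wedge\beta_\epsilon),\qquad \kappa=2\gamma+1,\qquad \alpha=\frac{\beta_Z-1}{\kappa},\qquad r_n=n^{-\alpha},$$
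$$\delta_*=1\wedge\frac{2\beta_x+2\beta_\epsilon-1}{\kappa}.$$
Note that $\delta_*>2/3$. For some of the upper bounds we need one more condition.

**Assumption R.** *Either $Z=\epsilon$, or $\beta_x\le\beta_\epsilon+1$.*

Let $\mathcal F_n(v)$ be the set of estimators $\hat f$ with $\mathrm{Var}_P\hat f(t)\le vr_n^2$ for all $P\in\mathcal P$ and $t\in\mathcal T$. The set $\mathcal F_n(\infty)$ contains all estimators. Estimators may depend on the constants of the class.

### 2.2. Linearization errors

The smallest achievable linearization error is
$$\mathcal R_n(v)=\inf_{\hat f\in\mathcal F_n(v)}\ \sup_{P\in\mathcal P,\,t\in\mathcal T}\ \inf_{\ell}\ \Big(E_P\Big|\hat f(t)-f_Z(t)-\frac1n\sum_{j=1}^n\ell(\mathbf Y_j)\Big|^2\Big)^{1/2},$$
where $\ell$ ranges over all mean zero functions in $L^2(P)$. Thus $\ell$ may depend on $P$, $t$ and $n$, and its variance may be arbitrarily large.

**Theorem 1.** *[Linearization errors]*

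*(i) If $\delta<\delta_*$, then $\mathcal R_n(\infty)\gtrsim r_n$.*

*(ii) For every $\delta\in(0,1]$, there is $a>0$ such that $\mathcal R_n(n^a)\gtrsim r_n$.*

*(iii) Under Assumption R, some estimator satisfies $\sup_{P,t}E_P|\hat f(t)-f_Z(t)|^2\lesssim r_n^2$. Hence the bounds in (i) and (ii) are attained with $\ell=0$.*

**Remark 1.** If $f_\epsilon$ is known, the deconvolution estimator of $f_X$ with frequency cutoff $h^{-1}$ has a remainder equal to its bias, which is $O(h^{\beta_x-1})$. Letting $h\to0$ with $n$ fixed shows that the analogue of $\mathcal R_n(\infty)$ is zero.

### 2.3. Bias and variance

The smallest achievable bias is
$$\mathcal B_n(v)=\inf_{\hat f\in\mathcal F_n(v)}\ \sup_{P\in\mathcal P,\,t\in\mathcal T}|E_P\hat f(t)-f_Z(t)| .$$

**Theorem 2.** *[Bias–variance frontier] There are $a>0$ and $v_0>1$ such that the following hold uniformly over $v_0\le v\le n^a$.*

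*(i) If $\delta<1$, then $\mathcal B_n(v)\gtrsim(n\log v)^{-\alpha}$. If Assumption R also holds, then*
$$\mathcal B_n(v)\asymp(n\log v)^{-\alpha}.$$
*When $\delta<\delta_*$, both statements hold for every fixed $a>0$.*

*(ii) If $\delta=1$, then $\mathcal B_n(v)\ge r_n\exp(-C\sqrt{\log v})$. If also $\beta_x\le\beta_\epsilon$, then $\mathcal B_n(v)\le r_n\exp(-c\sqrt{\log v})$.*

**Remark 2.** Dividing the bias $r_n$ by a large factor $D$ therefore requires $\log v\gtrsim D^{1/\alpha}$ if $\delta<1$, and $\log v\gtrsim(\log D)^2$ if $\delta=1$, unless $v$ exceeds $n^a$. The exponent $\delta$ does not affect $r_n$, but it changes the cost of bias reduction.

**Remark 3.** The upper bounds in Theorems 1 (iii) and 2 (i) do not use Assumption OS (b). The class defined without (b) contains the class with $\delta=1/2$. Hence all results stated for $\delta<\delta_*$ also hold without (b).

We do not treat the case $\beta_x\vee\beta_\epsilon\le3/2$ or supersmooth densities. For $\delta\ge\delta_*$, we make no claim when $v>n^a$.

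### 2.4. An estimator attaining the bounds

If $\beta_x\le\beta_\epsilon$, set $(Z_1,Z_2,Y,\mu_1)=(X,\epsilon,Y_2,0)$. Otherwise set $(Z_1,Z_2,Y,\mu_1)=(\epsilon,X,Y_1-Y_2,E[Y_1])$. Let $\phi(u)=E[e^{\mathrm iuY}]$ and $\phi_1(u)=\mathrm iE[Y_1e^{\mathrm iuY}]$. By independence, the continuous logarithm $\Lambda$ of $\varphi_{Z_1}$ satisfies
$$\Lambda(u)=\int_0^u\frac{\phi_1}{\phi}-\mathrm iu\mu_1,\qquad \varphi_{Z_2}(u)=E[e^{\mathrm iuY_2}]\,e^{-\Lambda(u)}. \tag{1}$$
Moreover $\underline\phi\le|\phi|\le M^4\underline\phi$, where $\underline\phi(u)=M^{-2}\langle u\rangle^{-\gamma}$. We estimate $\Lambda$ almost without bias, and then do the same for $e^{\pm\Lambda}$.

Fix a large integer $J$ and a small constant $c_1>0$. For an integer $K$, let $U=(c_1nK)^{1/\kappa}$. The frequency cutoff is $H=U$ in version (a) of the estimator and $H=Ue^{c_1K}$ in version (b). Split the sample into $3K+4$ blocks, each made of $J+2$ parts of equal size $n_0\asymp n/K$.

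Within a block, the first $J+1$ parts give empirical versions $\hat\phi_{(0)},\dots,\hat\phi_{(J)}$ of $\phi$. The last part gives empirical versions $\hat\phi_1$ and $\hat\mu_1$, with $\hat\mu_1=0$ if $Z_1=X$. Define
$$\hat w_0=\frac{\mathbb I\{|\hat\phi_{(0)}|\ge\underline\phi/2\}}{\hat\phi_{(0)}},\qquad \hat w_j=\hat w_0+\hat w_{j-1}(1-\hat\phi_{(j)}\hat w_0),\qquad \hat\Lambda(u)=\int_0^u\hat\phi_1\hat w_J-\mathrm iu\hat\mu_1 .$$

For $0\le u\le H$, form a pilot $\tilde\Lambda(u)$ as follows. Take the medians of the real and imaginary parts of $\hat\Lambda(u\wedge U)$ over $2K+3$ blocks. Then project the real part onto the interval $-\beta_{Z_1}\log\langle u\rangle+[-\log M,\log M]$. With copies $\hat\Lambda_1,\dots,\hat\Lambda_K$ from $K$ further blocks, put
$$\hat E_\pm=e^{\pm\tilde\Lambda}\sum_{k=0}^K\frac{(\pm1)^k}{k!}\prod_{j=1}^k(\hat\Lambda_j-\tilde\Lambda).$$
Let $\hat\varphi_{Z_1}=\hat E_+$. Let $\hat\varphi_{Z_2}$ be $\hat E_-$ times the empirical characteristic function of $Y_2$ in the last block. Finally,
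$$\hat f(t)=\frac1\pi\,\mathrm{Re}\int_0^He^{-\mathrm iut}\hat\varphi_Z(u)\,du .$$

**Proposition 1.** *Let $\bar\alpha=\alpha\wedge(\beta_\epsilon/\kappa)$, which equals $\alpha$ under Assumption R. For suitable constants $J,c_1,K_0$, the following hold uniformly over $P\in\mathcal P$ and $t\in\mathbb R$.*

*(a) For $K_0\le K\le\log n$, version (a) has bias $O((nK)^{-\alpha})$ and standard deviation at most $n^{-\bar\alpha}e^{CK}$.*

*(b) If $\delta=1$, $\beta_x\le\beta_\epsilon$ and $K_0\le K\le\sqrt{\log n}$, version (b) has bias $O(r_ne^{-cK})$ and standard deviation at most $r_ne^{CK^2}$.*

## 3. Applications

### 3.1. Undersmoothing

The next result does not need Assumption R.

**Corollary 1.** *Let $\delta<\delta_*$ and fix $A\ge0$. Among estimators with variance at most $n^A$ on $\mathcal P\times\mathcal T$, the smallest worst-case bias is of exact order $(n\log n)^{-\alpha}$.*

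To compare with KO, let $\delta<\delta_*$ and $\beta_x\le\beta_\epsilon$, so that $\kappa=2\beta_x+2\beta_\epsilon+1$. Their Lemma 1 requires $h\ll(n\log n)^{-1/\kappa}$, which makes the smoothing bias $h^{\beta_Z-1}$ equal to $o((n\log n)^{-\alpha})$. By Corollary 1, no estimator with polynomial variance has so small a bias uniformly over $\mathcal P$.

For $Z=X$ and $h=(nL)^{-1/\kappa}$, the remainder in that lemma is
$$o_p\big(n^{-1/2}h^{-\beta_\epsilon-3/2}(\log n)^{-1/2}\big)=o_p\big(r_nL^{1/2-\alpha}(\log n)^{-1/2}\big).$$
This is $o_p(r_n)$ for $\log n\ll L\le(\log n)^{1/(1-2\alpha)}$. By Theorem 1, no estimator achieves this order uniformly in mean square. KO's lemma is stated in probability for a fixed distribution, so it is not formally contradicted. Our results show that it cannot be strengthened in these ways.

### 3.2. Gaussian approximations

The obstruction persists without moment conditions on the estimator, which may here be randomized.

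**Corollary 2.** *Let $\delta<\delta_*$, fix $A\ge0$, and let $r_n\le\sigma_n\le n^A$. Suppose that, under each $P\in\mathcal P$, the law of $\hat f(0)-f_Z(0)$ is within Kolmogorov distance $\varepsilon_n$ of a centered normal law with standard deviation at most $\sigma_n$. Then*
$$\varepsilon_n\sigma_n\gtrsim r_n(\log n)^{-\alpha-1/2}.$$
*Under Assumption R, adding independent $N(0,\sigma_n^2)$ noise to the estimator in Theorem 1 (iii) gives $\varepsilon_n\sigma_n\lesssim r_n$.*

Thus, under Assumption R and up to a logarithmic factor, undersmoothing yields no better a centered Gaussian approximation than adding noise.

### 3.3. Averages over subsamples

With known errors, averaging undersmoothed estimators over subsamples reproduces the full-sample estimator. Here $m$ subsamples are worth only $\log m$.

**Corollary 3.** *Let $\delta<1$, let Assumption R hold, and let $v_0^2\le m\le n^a$, with $a,v_0$ as in Theorem 2 (i). Given $m$ independent samples of size $n$, consider estimators $m^{-1}\sum_k\hat f_k$ in which $\hat f_k$ uses only the $k$-th sample. Their smallest worst-case root mean square error over $\mathcal P\times\mathcal T$ is of exact order $(n\log m)^{-\alpha}$.*

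Pooling the samples gives the rate $(nm)^{-\alpha}$, by Theorem 1 (iii).

## Appendix A. Proofs

**Notation.** Write $F(P)=f_Z(0)$, $T=\hat f(0)$ and $\beta=\beta_x+\beta_\epsilon$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that is $0$ on $[-1,1]$ and $1$ outside $[-2,2]$. In Sections A.1–A.3, $\|\cdot\|$ is the norm of $L^2(P_0)$ or $L^2(P_0^n)$, for the reference distribution $P_0$ constructed next. There $U$ is a free large parameter.

### A.1. Perturbations of a reference distribution

Call a smooth function $\mu:\mathbb R\to\mathbb C$ a *$U$-multiplier* if
$$\mu(-u)=\overline{\mu(u)},\quad \mu=1\text{ on }[-U,U],\quad \tfrac12\le|\mu|\le2,\quad |\mu^{(j)}|\le1\ \ (1\le j\le8).$$

**Lemma 1.** *Let $f\gtrsim\langle x\rangle^{-8}$ be a density with finite fourth moment. Suppose its characteristic function satisfies $|\varphi^{(j)}(u)|\lesssim\langle u\rangle^{-\beta_Z}$ for $|u|\ge1$ and $0\le j\le8$. For large $U$ and any $U$-multiplier $\mu$, $\varphi\mu$ is the characteristic function of a density $\tilde f\ge f/2$ with the same first four moments. Moreover $\|\tilde f-f\|_\infty\lesssim U^{1-\beta_Z}$.*

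*Proof.* The inverse Fourier transform $e$ of $\varphi(\mu-1)$ is real, and
$$\langle x\rangle^8|e(x)|\lesssim\sum_{j\le8}\int|\{\varphi(\mu-1)\}^{(j)}|\lesssim U^{1-\beta_Z}.$$
Its moments of orders $0,\dots,4$ vanish because $\mu=1$ near zero. Take $\tilde f=f+e$. ∎

Let $\hat q_k$ be the characteristic function of the density proportional to $\langle x\rangle^{-2k}$. It is $2k-2$ times continuously differentiable, and equals $e^{-|u|}$ times a polynomial in $|u|$ with positive coefficients. The function $\langle u\rangle^{-\beta_Z}$ is the characteristic function of a difference of two independent gamma variables. Define
$$\varphi_\epsilon^0=\tfrac12(\hat q_3+\langle u\rangle^{-\beta_\epsilon}),\qquad \varphi_X^0=\tfrac12(\hat q_4+\langle u\rangle^{-\beta_x})e^{\zeta},\qquad \zeta(u)=\tfrac12\chi(u/R_0)e^{\mathrm i\,\mathrm{sgn}(u)|u|^{1-\delta}} .$$
For a large fixed $R_0$, $e^\zeta$ is an $R_0$-multiplier. By Lemma 1, these are the characteristic functions of densities $f^0_\epsilon\gtrsim\langle x\rangle^{-6}$ and $f_X^0\gtrsim\langle x\rangle^{-8}$. Both have mean zero and satisfy the hypotheses of that lemma. They define $P_0$. Since $|\zeta|\le1/2$,
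$$\mathrm{Re}\,\varphi_Z^0(u)\gtrsim\langle u\rangle^{-\beta_Z}. \tag{2}$$
Also $|u|^\delta|(\log\varphi_X^0)'(u)|$ tends to a limit $2d>0$ as $|u|\to\infty$. This limit is $(1-\delta)/2$ if $\delta<1$ and $\beta_x$ if $\delta=1$.

Call a pair $(\mu_X,\mu_\epsilon)$ of $U$-multipliers *admissible* if $|\mu_X'/\mu_X|\le d|u|^{-\delta}$. By Lemma 1, for large $M_0$ and $U$, an admissible pair defines a member of $\mathcal P$ with characteristic functions $\varphi_Z^0\mu_Z$. Its bivariate density satisfies $p\ge p_0/8$, where $p_0$ is the density of $P_0$.

Let $\psi^0(u_1,u_2)=\varphi_X^0(u_1+u_2)\varphi^0_\epsilon(u_1)\varphi^0_\epsilon(u_2)$. For a smooth function $g$ on $\mathbb R^2$, define $S[g]$ by requiring that $S[g]p_0$ have Fourier transform $\psi^0g$. Then $E_0S[g]=g(0,0)$. To any pair of functions $(\mu_X,\mu_\epsilon)$ we attach
$$s=S[\mu_X(u_1+u_2)\mu_\epsilon(u_1)\mu_\epsilon(u_2)-1],\qquad F=\frac1{2\pi}\int\varphi_Z^0\mu_Z. \tag{3}$$
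For admissible pairs, these equal $p/p_0-1$ and $F(P)$.

Integrating over $X\in[-1,1]$ gives $p_0(y_1,y_2)\gtrsim\langle y_1\rangle^{-6}\langle y_2\rangle^{-6}$. Let $[g]$ be the pointwise maximum of the moduli of the partial derivatives of $g$ of orders $0$ to $6$. Plancherel's theorem yields
$$\|S[g]\|^2\lesssim\sum_{i,j\le3}\iint|\partial_1^i\partial_2^j(\psi^0g)|^2\lesssim\iint\Psi^2[g]^2, \tag{4}$$
where $\Psi=\langle u_1+u_2\rangle^{-\beta_x}\langle u_1\rangle^{-\beta_\epsilon}\langle u_2\rangle^{-\beta_\epsilon}$.

Let $m_-$ and $m_+$ be the smallest and largest of $|u_1|,|u_2|,|u_1+u_2|$. The middle one is at least $m_+/2$, so $\Psi\lesssim\langle m_-\rangle^{-(\beta_x\vee\beta_\epsilon)}\langle m_+\rangle^{-\gamma}$. Fix $\eta\in(0,1]$ with $\eta<(\beta_x\vee\beta_\epsilon)-3/2$. Then
$$\iint_{m_+\ge U}\Psi^2\langle m_-\rangle^{2+2\eta}\lesssim U^{2-\kappa},\qquad \iint_{|u_1+u_2|\ge U}\Psi^2\lesssim U^{1-2\beta}. \tag{5}$$
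For the first bound, integrate over the smallest of the three variables first. For the second, use $\int\langle u\rangle^{-2\beta_\epsilon}\langle y-u\rangle^{-2\beta_\epsilon}du\lesssim\langle y\rangle^{-2\beta_\epsilon}$.

**Lemma 2.** *Let $b$ be real, smooth and odd, with $b=0$ on $[-1,1]$ and $|b^{(j)}|\lesssim1$ for $1\le j\le8$. Suppose that*
$$D(u_1,u_2)=b((u_1+u_2)/U)-b(u_1/U)-b(u_2/U)$$
*is bounded. Put $\dot s=S[\mathrm iD]$ and $\rho_\theta=S[e^{\mathrm i\theta D}-1-\mathrm i\theta D]$. For complex $\theta$ with $|\theta|\le U$,*
$$\|\dot s\|\lesssim U^{-\kappa/2},\qquad \|\rho_\theta\|\lesssim|\theta|^{1+\eta}U^{-\kappa/2-\eta}e^{|\mathrm{Im}\,\theta|\,\|D\|_\infty}.$$

*Proof.* The function $D$ vanishes for $m_+\le U$. Since $b$ is odd and Lipschitz, $|D|\lesssim m_-/U$. The derivatives of $D$ of orders $1$ to $6$ are $O(1/U)$. Hence $[D]\lesssim\langle m_-\rangle/U$.

Let $g=e^{\mathrm i\theta D}-1-\mathrm i\theta D$ and $Q=e^{|\mathrm{Im}\,\theta|\|D\|_\infty}$. Then $|g|\lesssim Q|\theta D|^{1+\eta}$. Each derivative of $g$ is the sum of $\mathrm i\theta(\partial D)(e^{\mathrm i\theta D}-1)$, where $\partial$ is the same derivative, and terms that are $O(Q|\theta|^2/U^2)$. Since $|e^{\mathrm i\theta D}-1|\lesssim Q|\theta D|^\eta$, we get
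$$[g]\lesssim Q(|\theta|\langle m_-\rangle/U)^{1+\eta}\,\mathbb I\{m_+\ge U\}.$$
Apply (4) and (5). ∎

The *phase pair* $(e^{\mathrm i\theta b(u/U)},e^{-\mathrm i\theta b(u/U)})$ has $s=\theta\dot s+\rho_\theta$.

The sharpest bounds need a function $b$ that reaches $\pi$ while $D$ stays small. For a fixed $B\ge4$ and $g_0(x)=x\{1-\chi(x)\}$, take
$$b(x)=\frac\pi B\{x-g_0(x)-g_0(x-B)-g_0(x+B)\}. \tag{6}$$
Then $b=0$ on $[-1,1]$ and $b=\pi$ on $[B-1,B+1]$. Also $|b(x)-\pi x/B|\le2\pi/B$, so $\|D\|_\infty\le6\pi/B$.

The phase pair for (6) violates Assumption OS (b) at very high frequencies. We therefore cut it off there, and recover the cut-off pair by extrapolation from admissible ones. Let $\delta<\delta_*$. Choose $\lambda$ with
$$\frac1\kappa\vee\frac1{2\beta-1}<\lambda<\frac1{\kappa\delta}.$$
Put $U_1=n^\lambda$ and $\tilde b(u)=b(u/U)\{1-\chi(u/(2U_1))\}$. Consider the pairs
$$\mu_X(u)=e^{\mathrm i\theta\tilde b(u)}\{1-(1-z)\chi(u/U_1)\},\qquad \mu_\epsilon(u)=e^{-\mathrm i\theta b(u/U)}. \tag{7}$$
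Denote their quantities (3) by $s_{\theta,z}$ and $F_{\theta,z}$. Both are affine in $z$, and we write $s_{\theta,z}=s_{\theta,0}+z\tilde s_\theta$. Since $\tilde b(u)=b(u/U)$ for $|u|\le2U_1$,
$$s_{\theta,0}=S\big[e^{\mathrm i\theta D}\{1-\chi((u_1+u_2)/U_1)\}-1\big]. \tag{8}$$
This is an entire $L^2(P_0)$-valued function of $\theta$, because $[D]$ is bounded.

**Lemma 3.** *Let $\delta<\delta_*$ and $n^{1/\kappa}\le U\le n^{1/\kappa}\log n$. There is $\xi>0$, independent of $B$, such that the following hold.*

*(i) For real $|\theta|\le n^\xi$ and $z\in[1/2,1]$, the pair (7) is admissible and $\sqrt n\|\tilde s_\theta\|\le n^{-\xi}$.*

*(ii) For complex $|\theta|\le n^\xi$, $\sqrt n\|s_{\theta,0}-\theta\dot s\|\le n^{-\xi}e^{6\pi|\mathrm{Im}\,\theta|/B}$.*

*(iii) Let $\Omega(x)=\sum_{k\in\mathbb Z}c_ke^{\mathrm ikx}$ be smooth, even and nonnegative, with $\Omega(\pi)=1$. Then $\sum_kc_kF_{k,0}\gtrsim U^{1-\beta_Z}$, with a constant independent of $\Omega$.*

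*Proof.* Take $\xi>0$ smaller than each of $\eta/(3\kappa)$, $\lambda(\beta-1/2)-1/2$ and $1/\kappa-\lambda\delta$.

(i) The derivatives of $\tilde b$ of orders $1$ to $8$ are $O(1/U)$. So the derivatives of both multipliers are $O(n^{\xi-1/\kappa})=o(U_1^{-\delta})$, and $\mu_X$ is constant for $u\ge4U_1$. This gives admissibility. Next, $\tilde s_\theta=S[g]$ with $[g]\lesssim\mathbb I\{|u_1+u_2|\ge U_1\}$. Thus (4) and (5) give $\|\tilde s_\theta\|\lesssim U_1^{1/2-\beta}$.

(ii) By (8), $s_{\theta,0}-\theta\dot s=\rho_\theta-S[e^{\mathrm i\theta D}\chi((u_1+u_2)/U_1)]$. Apply Lemma 2 to the first term, and (4) and (5) to the second.

(iii) The sum equals $(2\pi)^{-1}\int\mathrm{Re}\,\varphi_Z^0(u)\,\Omega(b(u/U))\,du$, with the extra factor $1-\chi(u/U_1)$ if $Z=X$. The integrand is nonnegative by (2). Restrict it to $[(B-1)U,(B+1)U]$. ∎

### A.2. Proof of Theorem 1

Part (iii) is Proposition 1 (a) with $K=K_0$. For the lower bounds, suppose that under each $P\in\mathcal P$,
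$$T=F(P)+\frac1n\sum_i\ell_P(\mathbf Y_i)+R_P,\qquad E_P\ell_P=0,\qquad E_PR_P^2\le\varrho^2. \tag{9}$$
For mean zero $s\in L^2(P_0)$, put $G(s)=E_0[T\sum_is(\mathbf Y_i)]$. For a pair of functions with quantities (3), put
$$\mathcal E=F-F(P_0)-G(s).$$

**Step 1: Extending the expansion along a chain.** Let $P_0,P_1,\dots,P_k$ be given by admissible pairs, with $s_j=p_j/p_0-1$ and $n\|s_{j+1}-s_j\|^2\lesssim1$. We claim that
$$|\mathcal E(P_k)|\lesssim k^2\varrho. \tag{10}$$

For mean zero $s\in L^2(P_0)$, define
$$G_j(s)=\sum_i\int T\,(sp_0)(y_i)\prod_{l\ne i}p_j(y_l)\,dy,$$
so that $G_0=G$. Let $q=p_{j+1}/p_j-1$ and $g=sp_0/p_j$. Both have mean zero under $P_j$. Since $p_j\ge p_0/8$, we have $nE_jq^2\lesssim1$ and $E_jg^2\le8\|s\|^2$. Expanding products gives
$$E_{j+1}T-E_jT-G_j(s_{j+1}-s_j)=E_j[TA_1],\qquad G_{j+1}(s)-G_j(s)=E_j[TA_2],$$
where, with sums over subsets $I\subset\{1,\dots,n\}$,
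$$A_1=\sum_{|I|\ge2}\prod_{l\in I}q(\mathbf Y_l),\qquad A_2=\sum_{|I|\ge2}\sum_{i\in I}g(\mathbf Y_i)\prod_{l\in I\setminus\{i\}}q(\mathbf Y_l).$$
Terms with different $I$ are orthogonal under $P_j$. Hence
$$E_jA_1^2\le e^{nE_jq^2}\lesssim1,\qquad E_jA_2^2\le nE_jg^2\sum_{l\ge2}\frac{l^2}{l!}(nE_jq^2)^{l-1}\lesssim n\|s\|^2 .$$
Both $A_1$ and $A_2$ are orthogonal to constants and to $\sum_i\ell_{P_j}(\mathbf Y_i)$. So $T$ may be replaced by $R_{P_j}$ in $E_j[TA_1]$ and $E_j[TA_2]$. It follows that $|G_j(s)-G(s)|\lesssim j\varrho\sqrt n\|s\|$, and then
$$|E_{j+1}T-E_jT-G(s_{j+1}-s_j)|\lesssim(1+j)\varrho .$$
Sum over $j$ and use $|E_PT-F(P)|\le\varrho$ to obtain (10).

**Step 2: Proof of (ii).** Let $U=n^{1/\kappa}$ and $b(x)=\omega\,\mathrm{sgn}(x)\chi(x)$, with $\omega>0$ a small constant. The phase pairs with $\theta=\pm1$ are admissible for every $\delta\le1$. Call the resulting distributions $P_\pm$. By Lemma 2 and (10), $|\mathcal E(P_\pm)|\lesssim\varrho$. By (2),
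$$2F(P_0)-F(P_+)-F(P_-)=\frac2\pi\int\mathrm{Re}\,\varphi_Z^0(u)\sin^2\{b(u/U)/2\}\,du\gtrsim r_n .$$
The terms $\pm\dot s$ cancel when the two expressions $\mathcal E(P_\pm)$ are added. Therefore
$$r_n\lesssim\varrho+|G(\rho_1+\rho_{-1})|\lesssim\varrho+(\mathrm{Var}_0T)^{1/2}n^{-\eta/\kappa}.$$
With $a=\eta/\kappa$, the last term is $o(r_n)$. This proves (ii).

**Step 3: Polynomial growth of $\mathcal E$.** Now let $\delta<\delta_*$, $U=n^{1/\kappa}$ and $B=20$. Write $\mathcal E_{k,z}$ for the value of $\mathcal E$ at the pair (7) with $\theta=k\in\mathbb Z$. We show that
$$|\mathcal E_{k,0}|\lesssim\langle k\rangle^{C}\varrho\quad\text{for all }k\in\mathbb Z. \tag{11}$$

Suppose first that $|k|\le n^\xi$. The parameter $(\theta,z)=(0,1)$ gives $P_0$. Move from there to $(k,1)$ in unit steps of $\theta$, and then to $(k,1/2)$. By Lemmas 2 and 3, this is a chain as in Step 1. Since $\mathcal E_{k,0}=2\mathcal E_{k,1/2}-\mathcal E_{k,1}$, (10) gives (11).

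Suppose next that $|k|>n^\xi$. Let $(\mu_X,\mu_\epsilon)$ be the pair (7) at $(k,0)$, and consider the pairs
$$\big(1+t(\mu_X-1),\ 1+t(\mu_\epsilon-1)\big).$$
Along this line, $\mathcal E$ is a polynomial in $t$ of degree at most three. Let $0\le t\le t_k=(n|k|)^{-9}$. The differences of these multipliers from $1$, and their first eight derivatives, are $O(n^{-9})$. The first multiplier is constant for $u\ge2U_1$, and $U_1^\delta\le n$. So the pair is admissible, and $\|s\|\lesssim n^{-9}$ by (4).

Thus (10), for a chain of length one, gives $|\mathcal E|\lesssim\varrho$ on $[0,t_k]$. Lagrange extrapolation to $t=1$ yields $|\mathcal E_{k,0}|\lesssim t_k^{-3}\varrho\le|k|^{27(1+1/\xi)}\varrho$. This proves (11).

**Step 4: Proof of (i).** Fix $\Omega$ as in Lemma 3 (iii) that vanishes on $[-1,1]$. Its coefficients decay faster than any power of $k$, and $\sum_kc_k=\Omega(0)=0$. Since $\|D\|_\infty\le6\pi/20<1$, we have $\Omega(D)\equiv0$. By (8),
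$$\sum_kc_ks_{k,0}=0 .$$
The series converges in $L^2(P_0)$, because $\|s_{k,0}\|\lesssim\langle k\rangle^6$ by (4). The linear term therefore disappears exactly, whatever its size. Lemma 3 (iii) and (11) give
$$r_n\lesssim\sum_kc_kF_{k,0}=\sum_kc_k\mathcal E_{k,0}\lesssim\varrho . \qquad ∎$$

### A.3. Proof of Theorem 2

**Lemma 4.** *There is $a_0>0$ with the following property. In each case below, and for each integer $N\ge1$ in the stated range, there are finitely many $P_i\in\mathcal P$ and real weights $\nu_i$ with*
$$\sum_i\nu_i=0,\qquad \sum_i|\nu_i|\lesssim1,\qquad |F(P_i)-F(P_0)|\lesssim r_n,$$
*such that $\Delta=\sum_i\nu_iF(P_i)$ and $\Xi=\|\sum_i\nu_i\,dP_i^n/dP_0^n\|$ satisfy these bounds.*

*(i) If $\delta<1$ and $N\le a_0\log n$, then $\Delta\gtrsim(nN)^{-\alpha}$ and $\Xi\lesssim e^{-N}$. If $\delta<\delta_*$, any fixed $a_0$ is allowed.*

*(ii) If $\delta=1$ and $N^2\le a_0\log n$, then $\Delta\ge r_ne^{-CN}$ and $\Xi\lesssim e^{-N^2}$.*

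*Proof.* In every case $U\ge n^{1/\kappa}$, so Lemma 1 gives the bound on $|F(P_i)-F(P_0)|$.

**Step 1: Two Cauchy estimates.** For complex mean zero $s$, put $L[s]=\prod_j\{1+s(\mathbf Y_j)\}$. Then
$$\|L[s]\|=(1+\|s\|^2)^{n/2}\le e^{n\|s\|^2/2}.$$
Let $\tilde s$ have mean zero and $\sqrt n\|\tilde s\|\le1/2$. Let $\Pi_J(z)$ be the Taylor polynomial of degree $J$ of $z\mapsto L[s+z\tilde s]$ at zero. Cauchy's estimate on the circle $|z|=(\sqrt n\|\tilde s\|)^{-1}$ gives
$$\|L[s+z\tilde s]-\Pi_J(z)\|\le2e^{1+n\|s\|^2}(\sqrt n\|\tilde s\|)^{J+1}\qquad(|z|\le1). \tag{12}$$

For $|k|\le N$, let $c_k=(-1)^k4^{-N}\binom{2N}{N+k}$. Then $\sum_k|c_k|=1$ and $\sum_kc_ke^{\mathrm ikx}=\sin^{2N}(x/2)$. In particular, these weights annihilate polynomials of degree below $2N$. For an entire Hilbert space valued function $\Phi$ and $R\ge2N$, Cauchy's estimate gives
$$\Big\|\sum_kc_k\Phi(k)\Big\|\le2(N/R)^{2N}\sup_{|\theta|=R}\|\Phi(\theta)\|. \tag{13}$$

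**Step 2: The case $\delta<1$ with small $a_0$.** Let $b(x)=\pi\,\mathrm{sgn}(x)\chi(x)$ and $U=(C_1nN)^{1/\kappa}$. By Lemma 2, the constant $C_1\ge1$ can be chosen so that $n\|\dot s\|^2\le1/(16N)$. The phase pairs with $\theta=k$, $|k|\le N$, are admissible because $N/U=o(U^{-\delta})$. Give them the weights $c_k$. By (2),
$$\Delta=\frac1{2\pi}\int\mathrm{Re}\,\varphi_Z^0(u)\sin^{2N}\{b(u/U)/2\}\,du\gtrsim U^{1-\beta_Z}. \tag{14}$$
Apply (13) to $\Phi(\theta)=L[\theta\dot s]$ with $R=2N$. This gives
$$\Big\|\sum_kc_kL[k\dot s]\Big\|\le2\cdot4^{-N}e^{N/8}\le2e^{-N}.$$
By Lemma 2, $\sqrt n\|\rho_k\|\le n^{-\eta/(2\kappa)}$. So (12) with $J=0$ gives
$$\|L[k\dot s+\rho_k]-L[k\dot s]\|\lesssim e^{N/16}n^{-\eta/(2\kappa)}.$$
This is at most $e^{-N}$ for $a_0=\eta/(4\kappa)$.

**Step 3: The case $\delta<\delta_*$ with arbitrary $a_0$.** Use (6) and (7), with $B\ge4$ so large that $12\pi a_0/B\le\xi/2$. Choose $U$ as in Step 2. For complex $|\theta|\le2N$, Lemma 3 (ii) gives $\sqrt n\|s_{\theta,0}\|\le\sqrt N/2+n^{-\xi/2}$, and hence $n\|s_{\theta,0}\|^2\le N/2$. By (13),
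$$\Big\|\sum_kc_kL[s_{k,0}]\Big\|\le2\cdot4^{-N}e^{N/4}\le2e^{-N}.$$

Fix $J\ge1$ with $\xi(J+1)\ge2a_0$, and fix distinct nodes $z_0,\dots,z_J\in[1/2,1]$. Let $w_0,\dots,w_J$ be the Lagrange weights for which $\sum_jw_j\Pi(z_j)=\Pi(0)$ for all polynomials $\Pi$ of degree at most $J$. Give the admissible pair with parameter $(k,z_j)$ the weight $c_kw_j$. By (12) and Lemma 3 (i),
$$\Big\|\sum_jw_jL[s_{k,z_j}]-L[s_{k,0}]\Big\|\lesssim e^{N/2}n^{-2a_0}\le e^{-N}.$$
Hence $\Xi\lesssim e^{-N}$. Since $F_{k,z}$ is affine in $z$, Lemma 3 (iii) gives $\Delta=\sum_kc_kF_{k,0}\gtrsim U^{1-\beta_Z}$.

**Step 4: The case $\delta=1$.** Let $U=(ne^{2N})^{1/\kappa}$ and $b(x)=\pi\,\mathrm{sgn}(x)\chi(|x|^{\omega/N})$, with $\omega>0$ a small constant. The derivatives of $b$ are bounded uniformly in $N$, and $N|b'(x)|\le d/|x|$. So the phase pairs with $|k|\le N$ are admissible. Give them the weights $c_k$.

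Since $b=\pi$ on $[2^{N/\omega},\infty)$, the integral in (14) is at least $c(2^{N/\omega}U)^{1-\beta_Z}\ge r_ne^{-CN}$. Also $n\|\dot s\|^2\lesssim e^{-2N}$, so $\|L[\theta\dot s]\|\lesssim1$ on the circle of radius $R=2Ne^{N/2}$. Now (13), and (12) used as in Step 2, give
$$\Xi\lesssim e^{-N^2}+n^{-\eta/(2\kappa)}\lesssim e^{-N^2}$$
for $a_0=\eta/(4\kappa)$. ∎

*Lower bounds in Theorem 2.* Since $\sum_i\nu_i=0$, the Cauchy–Schwarz inequality gives $|\sum_i\nu_iE_{P_i}T|\le(\mathrm{Var}_0T)^{1/2}\,\Xi$. Therefore
$$\Delta\le C\mathcal B_n(v)+\sqrt v\,r_n\Xi .$$
Take $N=\lceil\log v\rceil$ if $\delta<1$, and $N=\lceil\sqrt{\log v}\rceil$ if $\delta=1$. These values are in the range of Lemma 4 when $a=a_0/4$. For $v_0$ large, the last term is at most $\Delta/2$, and the lower bounds follow.

*Upper bounds in Theorem 2.* Apply Proposition 1 (a) with $K=\lfloor(c\log v)\wedge\log n\rfloor$, and Proposition 1 (b) with $K=\lfloor c\sqrt{\log v}\rfloor$, for a small constant $c$. ∎

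### A.4. Proof of Proposition 1

Here $\|\cdot\|_p$ is the $L^p$ norm under $P\in\mathcal P$, the frequency satisfies $0\le u\le H$, and
$$\tau(u)=(K\langle u\rangle^\kappa/n)^{1/2}.$$
In both versions $H\le n^{1/\kappa+o(1)}$, so $n_0^{-1/2}\langle u\rangle^\gamma\le n^{-1/(4\kappa)}$.

Conditioning on $(X,\epsilon_1)$ and using $\sup f_\epsilon\lesssim1$, Plancherel's theorem gives
$$E\Big[(1+Y_1^2)\Big|\int_0^Hg(u)e^{\mathrm iuY}du\Big|^2\Big]\lesssim\int_0^H|g|^2 \tag{15}$$
for nonrandom $g$. The same bound holds with $Y_2$ in place of $Y$.

**Step 1: The logarithm.** Put $e_j=1-\phi\hat w_j$. The recursion for $\hat w_j$ gives
$$e_j=e_0e_{j-1}+\phi\hat w_0\hat w_{j-1}(\hat\phi_{(j)}-\phi).$$
We have $|\phi\hat w_0|\lesssim1$, $|e_0|\lesssim1$ and $|e_0|\le2|\hat\phi_{(0)}-\phi|/\underline\phi$. Hence $\|e_0\|_p\lesssim n^{-1/(4\kappa)}$ for each fixed $p$. By induction and independence of the parts, $\|e_j\|_2\lesssim1$ and $\|\hat w_j\|_2\lesssim\langle u\rangle^\gamma$ for $j\le J$. Solving the recursion and using (1),
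$$\begin{aligned}\hat\Lambda(u)-\Lambda(u)={}&\int_0^u(\hat\phi_1-\phi_1)\hat w_J-\mathrm iu(\hat\mu_1-\mu_1)\\&-\sum_{j=1}^J\int_0^u\phi_1e_0^{J-j}\hat w_0\hat w_{j-1}(\hat\phi_{(j)}-\phi)-\int_0^u\frac{\phi_1}{\phi}e_0^{J+1}.\end{aligned}$$
By Assumption OS (c), $|\phi_1/\phi|\lesssim1$. Every term but the last has mean zero. By (15), applied conditionally on the earlier parts, each of these terms has $L^2$ norm $O(\tau(u))$. The last term has $L^2$ norm $O(Hn^{-(J+1)/(4\kappa)})$. For a large fixed $J$, the mean $\bar\Lambda=E\hat\Lambda$ therefore satisfies
$$|\bar\Lambda(u)-\Lambda(u)|\le n^{-\alpha-1},\qquad \|\hat\Lambda(u)-\Lambda(u)\|_2\lesssim\tau(u). \tag{16}$$
The constants do not depend on $c_1$.

**Step 2: The pilot.** Consider $2K+3$ independent real variables, each with second moment at most $\sigma^2$. Their median exceeds $x\sigma$ in absolute value only if at least $K+2$ of them do. For $x\ge1$, this has probability at most $(2/x)^{2K+3}$. So the $L^{2K+2}$ norm of the median is at most $4\sigma$.

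The projection in the definition of $\tilde\Lambda$ does not increase its error, and it ensures $|e^{\pm\tilde\Lambda}|\asymp|e^{\pm\Lambda}|$. In version (b), $Z_1=X$ and $\delta=1$, so $|\Lambda(u)-\Lambda(U)|\le M\log(u/U)$ for $u\ge U$. Thus, in both versions,
$$\pi(u):=\|\tilde\Lambda(u)-\Lambda(u)\|_{2K+2}+|\bar\Lambda(u)-\Lambda(u)|\le C\tau(u\wedge U)+M\log(1\vee u/U).$$
We have $\tau(u)=\sqrt{c_1}K(\langle u\rangle/U)^{\kappa/2}$ and $\log(H/U)\le c_1K$. So we can fix $c_1$ small enough that
$$\pi(u)\le e^{-2}K(1\wedge\langle u\rangle/U)^{\kappa/2}.$$
With $c_1$ fixed, also $\pi(u)\lesssim\tau(u)$.

**Step 3: Bias.** Given the pilot, the mean of $\hat E_\pm$ is the Taylor polynomial of degree $K$ for $e^{\pm\bar\Lambda}$ around $\tilde\Lambda$. On the segment between $\tilde\Lambda$ and $\bar\Lambda$, the exponential has modulus $O(|e^{\pm\Lambda}|)$. Using $k!\ge(k/e)^k$,
$$\frac{|E\hat E_\pm-e^{\pm\Lambda}|}{|e^{\pm\Lambda}|}\lesssim\frac{\pi(u)^{K+1}}{(K+1)!}+n^{-\alpha-1}\le e^{-K}(1\wedge\langle u\rangle/U)^{\kappa K/2}+n^{-\alpha-1}.$$
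By (1) and independence of the last block, the same bound holds for the relative bias of $\hat\varphi_Z$. Take $K_0\ge2\beta_Z/\kappa$ and integrate against $\langle u\rangle^{-\beta_Z}$. Adding the frequencies beyond $H$ gives
$$|E\hat f(t)-f_Z(t)|\lesssim H^{1-\beta_Z}+e^{-K}U^{1-\beta_Z}+n^{-\alpha-1}.$$
This proves both bias bounds.

**Step 4: Variance.** Given the pilot, the factors $\hat\Lambda_j-\tilde\Lambda$ are independent. By (16) and Step 2, a product of $k\le K$ of them has $L^2$ norm at most $(C\tau(u))^k$. Also $\|e^{\pm\tilde\Lambda}-e^{\pm\Lambda}\|_2\lesssim|e^{\pm\Lambda}|\tau(u)$. Hence
$$\|\hat E_\pm(u)-e^{\pm\Lambda(u)}\|_2\lesssim|e^{\pm\Lambda(u)}|\,\tau(u)\,\Gamma,\qquad \Gamma=\sum_{k=0}^K\frac{(C\tau(H))^k}{k!}.$$
In version (a), $\tau(H)\lesssim K$, so $\Gamma\le e^{CK}$. In version (b), $\tau(H)\le e^{CK}$, so $\Gamma\le e^{CK^2}$.

By Minkowski's inequality, this error contributes at most a constant multiple of
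$$\Gamma\int_0^H\langle u\rangle^{-\beta_Z}\tau(u)\,du\lesssim\Gamma(K/n)^{1/2}H^{\kappa/2-\kappa\bar\alpha}$$
to the standard deviation of $\hat f(t)$. Here we used $\beta_Z\ge1+\kappa\bar\alpha$ and $\kappa/2-\kappa\bar\alpha\ge\beta_{Z_1}+1/2$.

If $Z=Z_2$, the empirical characteristic function from the last block also contributes. By (15), its contribution is at most a constant multiple of
$$\Big(\frac Kn\int_0^HE|\hat E_-|^2\Big)^{1/2}\lesssim(1+\tau(H)\Gamma)(K/n)^{1/2}H^{\beta_{Z_1}+1/2}.$$
Substituting the value of $H$ gives the stated bounds. ∎

### A.5. Proofs of the corollaries

*Corollary 1.* For the lower bound, use Theorem 2 (i) with $v=n^{A+2\alpha}$. For the upper bound, use Proposition 1 (a) with $K=\lfloor c\log n\rfloor$, where $c$ is so small that the variance is at most one. ∎

*Corollary 2.* Use Lemma 4 (i) with $a_0=A+\alpha+1$ and $N=\lfloor a_0\log n\rfloor$. Let $T'$ be $T-F(P_0)$ truncated to $[-\Theta,\Theta]$, where $\Theta=C_2\sigma_n\sqrt{\log n}$ and $C_2$ is a large constant. We have $|F(P_i)-F(P_0)|\le\Theta/2$. The assumed approximation and the normal tail bound therefore give
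$$|E_{P_i}T'-\{F(P_i)-F(P_0)\}|\le2\Theta\varepsilon_n+n^{-\alpha-1}.$$
After averaging over any randomization, $|\sum_i\nu_iE_{P_i}T'|\le\Theta\,\Xi\lesssim n^{-\alpha-1}\sqrt{\log n}$. Hence $(n\log n)^{-\alpha}\lesssim\Theta\varepsilon_n$, which is the lower bound.

For the last assertion, the $N(0,\sigma_n^2)$ distribution function is Lipschitz with constant $1/\sigma_n$. So the Kolmogorov distance is at most $E_P|T-F(P)|/\sigma_n\lesssim r_n/\sigma_n$. ∎

*Corollary 3.* We may assume that the average has root mean square error at most $r_n$. Evaluate all the rules $\hat f_k$ on one common sample of size $n$, and average them. The resulting estimator has the same bias, and its variance is at most $m^{-1}\sum_k\mathrm{Var}_P\hat f_k(t)\le mr_n^2$. So the worst-case bias is at least $\mathcal B_n(m)\gtrsim(n\log m)^{-\alpha}$.

Conversely, apply the estimator of Theorem 2 (i) with $v=\sqrt m$ to each sample. The average has bias $O((n\log m)^{-\alpha})$ and variance at most $r_n^2/\sqrt m\lesssim(n\log m)^{-2\alpha}$. ∎
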